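\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf No Continuous Augmenting Function Is Exact for All Polynomial Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For a polynomial program on a box in finite dimensions, the augmented Lagrangian dual has a solution whenever the augmenting function is a small enough power of the residual. We show that optimal control problems with polynomial data obey no such rule. We construct a one-parameter family of problems on $38$ double integrators, with bounded controls, a polynomial cost and one polynomial integral constraint. It has no duality gap. For irrational parameters in $(0,1)$, some power of the residual is exact if and only if the parameter is not a Liouville number. For every continuous augmenting function there are parameters at which the dual problem has no solution, although the underlying system is small-time locally controllable. For integer data, it is undecidable whether the sharp Lagrangian dual has a solution. The same construction gives a small-time locally controllable multi-input polynomial system whose reachable sets contain no balls of radius polynomial in time, and whose controllability is destroyed by perturbations of arbitrarily high order. This answers two questions of Agrachev in the negative.
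\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Augmented Lagrangian; Exact penalty; \L ojasiewicz inequality; Optimal control; Deflected subgradient method; Local controllability; Undecidability.}
\end{verse}
\begin{verse}
{\bf AMS subject classifications.} {\sf 49M29; 49N15; 90C26; 93B05; 03D35.}
\end{verse}

\section{Introduction}

Two properties of an augmented Lagrangian govern the methods built on it. A zero duality gap allows the dual values to approach the optimal value. The existence of a dual solution decides whether they can do so with bounded dual variables, and whether the method can stop. We call an augmenting function \emph{exact} for a problem when the dual problem has a solution. This paper asks whether an exact augmenting function can be chosen in advance for optimal control problems with polynomial data.

Gasimov \cite{Gas} introduced a modified subgradient method for the sharp Lagrangian, whose augmenting function is a norm. Burachik and Kaya \cite{BK} allowed a general augmenting function $\sigma$ and a matrix in the linear term. Burachik, Iusem and Melo treated infinite dimensions \cite{BIM13} and related finite termination to exact penalization \cite{BIM15}. Burachik and Liu \cite{BL} established strong duality and convergence of the deflected subgradient algorithm (DSG) in reflexive Banach spaces, for a wide class of functions $\sigma$ and maps $A$ in the linear term. They proposed optimal control as the next application. Their theory leaves the choice of $\sigma$ to the user and does not say which choices give a dual solution.

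In finite dimensions there is a good answer. For a feasible problem with polynomial or analytic data on a box, the \L ojasiewicz inequality shows that $\|z\|^\nu$ is exact for some $\nu>0$, with no constraint qualification; see Warga \cite{War} and Dedieu \cite{Ded}. Hence the single function $1/\log(1+1/\|z\|)$ is exact for all such problems, whatever their real coefficients.

Inequalities of \L ojasiewicz type can fail for analytic functions on a Hilbert space \cite{HJ}. For instance, minimizing $-\sum_j u_j^2/j$ on the unit ball of $\ell^2$ subject to $\sum_j\delta_ju_j^2=0$ defeats any given continuous $\sigma$ if $\delta_j\downarrow0$ fast enough. That example has infinitely many free coefficients, whereas a polynomial control problem has finitely many. The known exactness theorems for control problems use regularity or structural assumptions \cite{Abb,Dol,DF}, and Burachik, Kaya and Liu \cite{BKL} compute the least exact penalty parameter for a double integrator problem. One may hope that polynomial data, perhaps together with controllability, always give an exact power.

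A closely related hope appears in two questions of Agrachev \cite{Agr}. Suppose that an analytic system is small-time locally controllable. Does its reachable set at small times $T$ contain a ball of radius $T^N$ for some $N$? Is its controllability determined by a finite Taylor expansion? Jafarpour \cite{Jaf} proved that the first property implies the second. Both questions are stated there as open, and we know of no later resolution. Deciding controllability of polynomial systems is known to be NP-hard \cite{Kaw90,Son}.

We work with the following class of problems, in which $F$ and $G$ are real polynomials and $G(0,0)=0$:
\[
(P)\qquad
\begin{array}{rl}
\min & \displaystyle\varphi(u):=\int_0^1F(x,\dot x)\,dt\\[3mm]
{\rm s.t.} & \displaystyle h(u):=\int_0^1G(x,\dot x)\,dt=0,\\[3mm]
&\ddot x=u,\quad x(0)=\dot x(0)=0,\quad u(t)\in[-1,1]^d.
\end{array}
\]
Each such problem satisfies the hypotheses of \cite{BL}, and so has no duality gap. Our results are as follows.
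\begin{itemize}
\item[(i)] There is a family $(P_\gamma)$ with $d=38$ such that, for irrational $\gamma\in(0,1)$, some power $|z|^\nu$ is exact if and only if $\gamma$ is not a Liouville number. Every continuous $\sigma$ fails to be exact for a residual set of $\gamma$, and the gap can close arbitrarily slowly as the dual variables grow. For these $\gamma$ the primal solution is unique, the system is small-time locally controllable, and the perturbation function is continuous at zero (Theorem \ref{th:main}).
\item[(ii)] Both questions of Agrachev have a negative answer for multi-input polynomial systems with integer coefficients. Small-time local controllability of such systems is undecidable (Theorem \ref{th:stlc}).
\item[(iii)] For integer data, no algorithm decides whether the sharp Lagrangian dual has a solution. Equivalently, none decides whether the exact version of DSG, with the step-sizes called DSG-2 in \cite{BL}, stops (Theorem \ref{th:undec}).
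\end{itemize}

All three results come from one construction, which makes a trajectory test a Diophantine equation. Forcing integers by means of oscillators goes back to Ja\'skowski \cite{Jas} and Adler \cite{Adl}; see also \cite{DL}. Liouville numbers are a classical obstruction to polynomial estimates \cite{GW}. Systems whose last coordinate integrates squares minus a high power are familiar from Kawski's work \cite{Kaw88}. Our contribution is a test that starts and ends at rest, takes arbitrarily little time, and is stable under errors of polynomial size. This stability gives lower bounds valid for \emph{every} control.

Section \ref{sec:pre} collects tools from control and number theory. Section \ref{sec:pd} sets up the primal--dual framework, gives the construction, and proves (i) and (ii). Section \ref{sec:dsg} derives the consequences for DSG, including (iii). Section \ref{sec:con} records what remains open.

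\section{Preliminaries}\label{sec:pre}

\subsection{Control Theory Tools}

Let $0<T\le1$. A \emph{trajectory} on $[0,T]$ is a solution of $\ddot x=u$, $x(0)=\dot x(0)=0$, with $u$ measurable and $u(t)\in[-1,1]^d$. Each coordinate $x_i$ is $1$-Lipschitz and satisfies $|x_i|\le T^2/2\le1/2$. Since $x_i(0)=0$, it follows that
\begin{equation}\label{eq:peak}
\int_0^Tx_i^{2M}\,dt\ge\frac{(\max|x_i|)^{2M+1}}{2M+1}\qquad\text{for all integers }M\ge1.
\end{equation}
A \emph{loop} of duration $T$ is a trajectory with $x(T)=\dot x(T)=0$. We extend loops by zero when a longer interval is needed. If $x$ is a loop, then so is $\lambda x$ for $\lambda\in[0,1]$. Along a given trajectory, $\int G$ stands for $\int_0^TG(x,\dot x)\,dt$.

\begin{definition}[small-time local controllability]
Let $G$ be a polynomial with $G(0,0)=0$. Denote by $\Sigma_G$ the control-affine system
\[
\dot x=v,\qquad\dot v=u,\qquad\dot w=G(x,v),\qquad u\in[-1,1]^d,
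\]
on $\R^{2d+1}$, and by $\cR(T)$ the set it reaches from the origin at time $T$. The system is \emph{small-time locally controllable} (STLC) if $0$ is an interior point of $\cR(T)$ for every $T\in(0,1]$.
\end{definition}

\begin{lemma}[controllability from loops]\label{lem:stlc}
Suppose that there are arbitrarily short loops with $\int G>0$ and arbitrarily short loops with $\int G<0$. Then $\Sigma_G$ is STLC.
\end{lemma}
\begin{proof}
Fix $T$. By scaling two such loops and using the intermediate value theorem, we find $\delta>0$ such that every number in $[-\delta,\delta]$ equals $\int G$ along some loop of duration $T/2$. A point $(x^1,v^1)$ near zero is reached from rest in time $T/2$ along a cubic curve with an admissible control. The value $W$ of $\int G$ along this curve tends to zero with $(x^1,v^1)$. To reach $(x^1,v^1,w^1)$ near zero, run a loop with $\int G=w^1-W$ and then the cubic curve.
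\end{proof}

\subsection{Number Theory Tools}

For irrational $\gamma\in(0,1)$, let $p_j/N_j$, $j\ge0$, be the convergents of its continued fraction. The following facts are classical; see \cite{Khi}.

\begin{fact}[continued fractions]\label{fact:cf}
The sequence $(N_j)$ is nondecreasing and unbounded, $0\le p_j\le N_j$, and $N_jp_{j-1}-p_jN_{j-1}=(-1)^j$ for $j\ge1$. Moreover, the following hold.
\begin{itemize}
\item[(a)] $1/(2N_{j+1})<|\gamma N_j-p_j|<1/N_{j+1}$.
\item[(b)] If $N\ge1$ and $p$ are coprime and $|\gamma N-p|<1/(2N)$, then $(N,p)=(N_j,p_j)$ for some $j$.
\item[(c)] The number $\gamma$ is not a Liouville number if and only if there are $C,\mu\ge1$ with $N_{j+1}\le CN_j^\mu$ for all $j$. For almost every $\gamma$ one can take $\mu=2$.
\end{itemize}
\end{fact}

\begin{theorem}[Davis--Putnam--Robinson--Matiyasevich \cite{Mat}]\label{th:dprm}
Every computably enumerable subset of $\Z^r$ is the projection, onto the first $r$ coordinates, of the set of integer zeros of a polynomial with integer coefficients. No algorithm decides whether such a polynomial has an integer zero.
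\end{theorem}

\section{Primal and Dual Problems}\label{sec:pd}

\subsection{Theoretical Framework}

Let $\cU\subset L^2(0,1;\R^d)$ be the set of controls with values in $[-1,1]^d$. The \emph{perturbation function} of $(P)$ is
\[
\beta(z):=\inf\{\varphi(u):u\in\cU,\ h(u)=z\},\qquad z\in\R.
\]
The control $u=0$ is feasible, and we put $M_P:=\beta(0)$.

\begin{definition}[augmenting pair and dual problem]
An \emph{augmenting pair} $(A,\sigma)$ consists of continuous functions $A,\sigma:\R\to\R$ such that $|A|\le\sigma$, $\sigma(z)=0$ if and only if $z=0$, and $\{\sigma\le K_\sigma\}$ is bounded for some $K_\sigma>0$. The \emph{dual function} is
\[
q(y,c):=\inf_{u\in\cU}\{\varphi(u)-yA(h(u))+c\,\sigma(h(u))\},\qquad(y,c)\in\R\times\R_+.
\]
The dual problem $(D)$ is to maximize $q$. Its value is $M_D$ and its solution set is $S(D)$. The \emph{sharp Lagrangian} is the case $A(z)=z$, $\sigma(z)=|z|$.
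\end{definition}

This is the scheme of \cite{BL} with constraint space $\R$ and continuous $\sigma$. Part (i) below is a special case of results of \cite[Section 3]{BL}.

\begin{proposition}[strong duality and exactness]\label{prop:basic}
\hfill
\begin{itemize}
\item[(i)] Problem $(P)$ has a solution, $\beta$ is lower semicontinuous, and $M_D=M_P$.
\item[(ii)] We have $q(y,c)\le q(0,c+|y|)$. Hence $S(D)\ne\emptyset$ if and only if
\begin{equation}\label{eq:exact}
\text{there is }c\ge0\text{ with }\ \varphi(u)+c\,\sigma(h(u))\ge M_P\ \text{ for all }u\in\cU.
\end{equation}
In particular, exactness of $\sigma$ does not depend on $A$.
\end{itemize}
\end{proposition}
\begin{proof}
The set $\cU$ is weakly compact, and weak convergence of controls implies uniform convergence of $(x,\dot x)$. So $\varphi$ and $h$ are weakly continuous on $\cU$, which gives the first two claims. Testing with feasible controls gives $q\le M_P$. If $u_c$ attains $q(0,c)$, then $c\,\sigma(h(u_c))\le M_P-\min_\cU\varphi$. Weak cluster points of $u_c$ as $c\to\infty$ are therefore feasible, and $q(0,c)\to M_P$. Part (ii) follows from $|A|\le\sigma$.
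\end{proof}

\subsection{Encoding Integers in Trajectories}

Let $\Pi$ be a real polynomial in $l\ge1$ variables, of degree at most $m$, where $m\ge1$. Let
\[
\widetilde\Pi(\omega_0,\dots,\omega_l):=\omega_0^m\,\Pi(\omega_1/\omega_0,\dots,\omega_l/\omega_0)
\]
be its homogenization. For $n\in\Z^l$ we write $|n|:=\max_j|n_j|$.

\begin{definition}[the block associated with $\Pi$]\label{def:block}
The \emph{block} of $\Pi$ consists of $3l+7$ double integrators, with real positions $\rho,a,b,\zeta,\omega_0,\dots,\omega_l$ and complex positions $\xi_0,\dots,\xi_l$. Each $\xi_j$ counts as two real coordinates. Put
\begin{align*}
\Omega_j&:=\rho^2\dot\xi_j-\rho\dot\rho\,\xi_j-\ii\,\xi_j(\rho\dot\omega_j-\omega_j\dot\rho),\qquad
B:=\sum_{j=0}^l\big(\omega_j^2+|\xi_j-\rho|^2\big),\\
R&:=\sum_{j=0}^l|\xi_j-\rho|^2+\big((\omega_0-6\rho)(7\rho-\omega_0)-\zeta^2\big)^2+(a\omega_1-\omega_0)^2+\widetilde\Pi(\omega)^2.
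\end{align*}
The \emph{defect} $E$ and the \emph{output} $g$ of the block are
\[
E:=\sum_{j=0}^l|\Omega_j|^2+\dot\rho^{\,2}B+b^2R,\qquad g:=b\rho.
\]
Along a trajectory we write $\cE:=\int E$ and $\eta:=\max|g|$. Note that $\eta\le1/4$.
\end{definition}

The defect is a nonnegative real polynomial in $(x,\dot x)$. It has integer coefficients if $\Pi$ does. Where $\rho\ne0$, put $\theta_j:=\omega_j/\rho$ and $I_j:=(\xi_j/\rho)e^{-\ii\theta_j}$. Differentiation gives
\begin{equation}\label{eq:I}
\dot I_j=\rho^{-3}e^{-\ii\theta_j}\Omega_j.
\end{equation}
This identity explains the definition. If $E\equiv0$, then $I_j$ is constant on each interval where $\rho\ne0$. The constant is $1$, because $\rho$ can move only where $B=0$. Thus $\xi_j=\rho e^{\ii\theta_j}$. The output can then be nonzero only where $R=0$, which forces $\theta=2\pi(1,n)$ with $n\in\Z^l$, $\Pi(n)=0$ and $a=1/n_1$. The next two lemmas make this correspondence quantitative.

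\begin{lemma}[from integers to loops]\label{lem:loop}
Let $n\in\Z^l$ satisfy $|n_1|\ge140^2$. There is a loop of duration $140|n_1|^{-1/2}$, all of whose coordinates are at most $40/|n_1|$ in modulus, such that
\[
\int E\le\Pi(n)^2\qquad\text{and}\qquad\int g^K\ge|n|^{-4K-1}\quad\text{for all even }K\ge2.
\]
\end{lemma}
\begin{proof}
Put $N:=|n|$, $n_0:=1$ and $r:=N^{-3}$. Starting at the origin, follow three arcs, each parametrized by $\tau\in[0,1]$. Coordinates that are not mentioned stay fixed.
\begin{enumerate}
\item $\rho=\xi_0=\dots=\xi_l=r\tau$.
\item $\omega_j=2\pi n_jr\tau$, \ $\xi_j=re^{2\pi\ii n_j\tau}$, \ $a=\tau/n_1$, \ $\zeta=r\tau\sqrt{(2\pi-6)(7-2\pi)}$.
\item $b=\tau/N$.
\end{enumerate}
Every coordinate and its first two $\tau$-derivatives are bounded by $40/|n_1|$. Traverse each arc in time $T_1:=20|n_1|^{-1/2}$, using $\tau=3(t/T_1)^2-2(t/T_1)^3$. The velocity vanishes at the ends of the arcs, and each acceleration is at most $40(9/4+6)/(|n_1|T_1^2)<1$ in modulus. After the third arc, stay at rest for time $T_1$, and then retrace the three arcs. This gives a loop of duration $7T_1\le1$.

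All $\Omega_j$ vanish along the loop. On the first arc $B=b=0$, and on the second $\dot\rho=b=0$. On the third arc and during the pause, $\dot\rho=0$ and $R=(2\pi r)^{2m}\Pi(n)^2$. Hence $E\le\Pi(n)^2$ throughout. During the pause $g=N^{-4}$, and $T_1\ge1/N$.
\end{proof}

\begin{remark}[loops with positive defect]\label{rem:pos}
If only $b$ and $\zeta$ move, then $g=0$ and $E=b^2\zeta^4$. So there are arbitrarily short loops with $g\equiv0$ and $\int E>0$.
\end{remark}

The converse direction applies to all trajectories, not only to loops.

\begin{lemma}[from trajectories to integers]\label{lem:decode}
There is a constant $C_1\ge3$, computable from $l$, $m$ and a bound on the coefficients of $\Pi$, with the following property. If a trajectory satisfies $\eta>0$ and $C_1\sqrt{\cE}\le\eta^4$, then there is $n\in\Z^l$ with
\[
|n|\le\frac1\eta,\qquad|n_1|\max|a|\ge\frac12,\qquad|\Pi(n)|\le C_1\sqrt{\cE}\,\eta^{-m-2}.
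\]
\end{lemma}
\begin{proof}
Put $\delta:=\sqrt{\cE}/\eta^3$, so that $\delta\le\eta/3\le1/12$.

\emph{Step 1: a time at which $R$ is small.} Let $|g(t_0)|=\eta$. Since $|b|,|\rho|\le1/2$, we have $|b(t_0)|,|\rho(t_0)|\ge2\eta$. Hence $t_0\ge2\eta$, and $|b|,|\rho|\ge\eta$ on $[t_0-\eta,t_0]$. Because $\int b^2R\le\cE$, this interval contains a time $t_1$ with
\begin{equation}\label{eq:R}
|\rho(t_1)|\ge\eta,\qquad\sqrt{R(t_1)}\le\sqrt{\cE}\,\eta^{-3/2}=\delta\eta^{3/2}.
\end{equation}

\emph{Step 2: $I_j(t_1)$ is close to $1$.} Let $t_2$ be the last time before $t_1$ at which $|\rho|=\eta/2$. On $[t_2,t_1]$ we have $|\rho|\ge\eta/2$ and $\int|\dot\rho|\ge\eta/2$. The Cauchy--Schwarz inequality gives $\int|\dot\rho|\sqrt B\le\sqrt{\cE}$ and $\int|\Omega_j|\le\sqrt{\cE}$. So $\sqrt B\le2\sqrt{\cE}/\eta$ at some $t_3\in[t_2,t_1]$, and there
\[
|I_j-1|\le\frac{|\xi_j-\rho|+|\omega_j|}{|\rho|}\le\frac{8\sqrt{\cE}}{\eta^2}\le2\delta.
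\]
By \eqref{eq:I}, $\int_{t_3}^{t_1}|\dot I_j|\le8\delta$. Hence $|I_j(t_1)-1|\le10\delta$.

\emph{Step 3: rounding.} From now on we evaluate everything at $t_1$. By \eqref{eq:R}, $|\xi_j/\rho-1|\le\delta$, and so $|e^{-\ii\theta_j}-1|\le11\delta$. Let $n_j$ be an integer nearest to $\theta_j/(2\pi)$, for $0\le j\le l$. Then
\begin{equation}\label{eq:round}
|\theta_j-2\pi n_j|\le\frac\pi2\cdot11\delta\le18\delta.
\end{equation}
Also $|\theta_j|\le1/(2\eta)$, so $|n_j|\le1/\eta$.

The second term of $R$ gives $(\theta_0-6)(7-\theta_0)\ge-\delta\eta^{-1/2}\ge-1$. Hence $5<\theta_0<8$ and $n_0=1$. The third term gives $|a\theta_1-\theta_0|\le\delta$. By \eqref{eq:round} and $|a|\le1/2$, we obtain $2\pi|an_1-1|\le28\delta<\pi$, so $|an_1|\ge1/2$.

The last term of $R$ gives $|\widetilde\Pi(\theta)|\le\sqrt{\cE}\,\eta^{-m-2}$. On the cube $[-2\pi/\eta,2\pi/\eta]^{l+1}$, the partial derivatives of $\widetilde\Pi$ are bounded by $C\eta^{1-m}$, with $C$ computable from the stated data. With $n:=(n_1,\dots,n_l)$, it follows from \eqref{eq:round} that
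\[
(2\pi)^m|\Pi(n)|=|\widetilde\Pi(2\pi,2\pi n)|\le\big(1+18(l+1)C\big)\sqrt{\cE}\,\eta^{-m-2}.
\]
Take $C_1:=3+18(l+1)C$.
\end{proof}

Replacing the oscillators by one real exponential already gives a small problem for which no power is exact.

\begin{example}[integer data with no exact power]\label{ex:log}
Take $d=4$, real positions $\rho,\omega,\xi,b$, and
\[
F:=-b^2\rho^2,\qquad
G:=\big(\rho^2\dot\xi-\rho\dot\rho\xi+\xi(\rho\dot\omega-\omega\dot\rho)\big)^2+\dot\rho^{\,2}\big(\omega^2+(\xi-\rho)^2\big)+b^2\xi^2.
\]
A feasible control has $G\equiv0$. On each maximal interval where $\rho\neq0$, the function $(\xi/\rho)e^{\omega/\rho}$ is then constant. It equals $1$ at any time with $\dot\rho\ne0$, and the interval contains such a time. So $\xi\ne0$ and $b=0$ on this interval. Hence $M_P=0$.

Now take $N$ large and run the loop of Lemma \ref{lem:loop} with $|n_1|=N$, replacing the second arc by $\omega=Nr\tau$, $\xi=re^{-N\tau}$. It gives $0\le h\le e^{-2N}$ and $\varphi\le-N^{-9}$. Thus \eqref{eq:exact} fails for $\sigma(z)=|z|^\nu$, for every $\nu>0$.
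\end{example}

\subsection{Failure of Every Continuous Augmenting Function}

For irrational $\gamma\in(0,1)$, take $l=m=4$ and
\[
\Pi_\gamma(n):=(\gamma n_1-n_2)^2+(n_1n_3-n_2n_4-1)^2.
\]

\begin{lemma}[an alternative for the block of $\Pi_\gamma$]\label{lem:alt}
There is $C_2\ge1$, independent of $\gamma$, such that every trajectory with $\eta>0$ satisfies at least one of the following.
\begin{itemize}
\item[(a)] $\eta^{16}\le C_2\cE$.
\item[(b)] For some $j\ge0$ we have $N_j\le1/\eta$, \ $\max|a|\ge1/(2N_j)$ \ and \ $\eta^{12}\le C_2N_{j+1}^4\cE$.
\end{itemize}
\end{lemma}
\begin{proof}
The coefficients of $\Pi_\gamma$ are bounded uniformly in $\gamma$, so $C_1$ can be taken independent of $\gamma$. Put $C_2:=16C_1^2$ and suppose that (a) fails. Then Lemma \ref{lem:decode} applies and gives $n$ with $n_1\neq0$ and
\[
\Pi_\gamma(n)\le C_1\sqrt{\cE}\,\eta^{-6}<\frac{\eta^2}4\le\frac1{4n_1^2}.
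\]
The second square in $\Pi_\gamma(n)$ is an integer, so it vanishes, and $n_1,n_2$ are coprime. By Fact \ref{fact:cf}(b), $(n_1,n_2)=\pm(N_j,p_j)$ for some $j$. This gives the first two inequalities in (b). By Fact \ref{fact:cf}(a), $1/(4N_{j+1}^2)\le\Pi_\gamma(n)\le C_1\sqrt{\cE}\,\eta^{-6}$, which gives the third.
\end{proof}

\begin{definition}[the problems $(P_\gamma)$]
Fix an even integer $K\ge20$ with $2C_2\,4^{16-K}<1$. Take two copies of the block of $\Pi_\gamma$, so that $d=38$, and mark the quantities of the second copy with a bar. Problem $(P_\gamma)$ is Problem $(P)$ with
\[
F:=\bar a^{\,2}-g^K+\sum_{i=1}^{38}x_i^{4K+2},\qquad G_\gamma:=E+\bar E-\bar g^{\,K}.
\]
\end{definition}

The cost does not depend on $\gamma$, and $G_\gamma$ is a polynomial in $(x,\dot x,\gamma)$ with integer coefficients. The first block earns a reward in exchange for a tiny violation of the constraint. The second block can repair this violation, and so makes the system controllable, but the repair always costs at least the reward.

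\begin{theorem}[no continuous augmenting function is exact for the whole family]\label{th:main}
The following hold for every irrational $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] The only solution of $(P_\gamma)$ is $u=0$, and $M_P=M_D=0$.
\item[(ii)] The function $|z|^\nu$ is exact for some $\nu>0$ if and only if $\gamma$ is not a Liouville number. For almost every $\gamma$, the function $|z|$ is exact.
\item[(iii)] If $\gamma$ is a Liouville number, then $\Sigma_{G_\gamma}$ is STLC. The map $h$ sends each $L^2$-neighbourhood of $0$ in $\cU$ onto a neighbourhood of $0$, and $\beta$ is finite near $0$ and continuous at $0$.
\end{itemize}
Moreover, let $(A,\sigma)$ be any augmenting pair, and let $\varepsilon(t)>0$ tend to zero as $t\to\infty$.
\begin{itemize}
\item[(iv)] There is a set of Liouville numbers, residual in $(0,1)$, for each of which $S(D)=\emptyset$ and
\begin{equation}\label{eq:slow}
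M_P-\sup_{|y|+c\le t}q(y,c)\ge\varepsilon(t)\qquad\text{for arbitrarily large }t.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
We first show that, for every $u\in\cU$,
\begin{equation}\label{eq:key}
\cE+\bar\cE\le2\bar\eta^{\,K}\quad\Longrightarrow\quad\int g^K\le\int\bar a^{\,2}.
\end{equation}
If $\bar\eta=0$, then $\cE=0$, and Lemma \ref{lem:alt} forces $\eta=0$. Suppose that $\bar\eta>0$. The choice of $K$ and the bound $\bar\eta\le1/4$ give $C_2(\cE+\bar\cE)<\bar\eta^{16}$. So the second block does not satisfy (a) of Lemma \ref{lem:alt}, and it satisfies (b) with some index $J$. By \eqref{eq:peak} and $\bar\eta\le1/N_J$,
\[
\int\bar a^{\,2}\ge\frac1{24N_J^3},\qquad C_2\cE\le N_J^{-16}.
\]
We claim that $\eta\le1/N_J$. We may assume $\eta>0$ and apply Lemma \ref{lem:alt} to the first block. In case (a), $\eta^{16}\le N_J^{-16}$. In case (b) with $j\ge J$, $\eta\le1/N_j\le1/N_J$. In case (b) with $j<J$, we have $N_{j+1}\le N_J$, so $\eta^{12}\le N_J^{4-16}$. This proves the claim. Therefore $\int g^K\le\eta^K\le4^{3-K}N_J^{-3}\le\int\bar a^{\,2}$, which is \eqref{eq:key}.

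\emph{Proof of (i).} If $h(u)\le0$, then $\cE+\bar\cE\le\int\bar g^{\,K}\le\bar\eta^{\,K}$. By \eqref{eq:key}, $\varphi(u)\ge\int\sum_ix_i^{4K+2}$, which is positive unless $u=0$. Proposition \ref{prop:basic} gives $M_D=M_P$.

\emph{An upper bound for $q$.} Put
\[
n^j:=\big(N_j,\,p_j,\,(-1)^jp_{j-1},\,(-1)^jN_{j-1}\big).
\]
By Fact \ref{fact:cf}, $|n^j|=N_j$ and $0\le\Pi_\gamma(n^j)\le N_{j+1}^{-2}$. For large $j$, run the loop of Lemma \ref{lem:loop} for $n^j$ in the first block and keep the second block at rest. The resulting control $u^j$ satisfies
\[
0\le h(u^j)\le N_{j+1}^{-4},\qquad
\varphi(u^j)\le-N_j^{-4K-1}+38\Big(\frac{40}{N_j}\Big)^{4K+2}\le-N_j^{-4K-2}.
\]
Write $\hat\sigma(s):=\max_{|z|\le s}\sigma(z)$. For all large $j$ and all $(y,c)$ we obtain
\begin{equation}\label{eq:qbound}
q(y,c)\le-N_j^{-4K-2}+(|y|+c)\,\hat\sigma\big(N_{j+1}^{-4}\big).
\end{equation}

\emph{Proof of (ii).} If $\gamma$ is a Liouville number, then $\limsup_j\log N_{j+1}/\log N_j=\infty$. For $\sigma(z)=|z|^\nu$, the bound \eqref{eq:qbound} then gives $q(y,c)<0$ for all $(y,c)$, so $S(D)=\emptyset$.

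Otherwise, let $N_{j+1}\le CN_j^\mu$ for all $j$, with $\mu\ge1$, and fix $u\in\cU$. If $\cE+\bar\cE\le2\bar\eta^{\,K}$, then $\varphi(u)\ge0$ by \eqref{eq:key}. If not, then $h(u)\ge\cE+\bar\cE-\bar\eta^{\,K}\ge\cE/2$. Both cases of Lemma \ref{lem:alt} give $\eta^{12+4\mu}\le C_2C^4\cE$, and this also holds if $\eta=0$. Hence
\[
\varphi(u)\ge-\eta^K\ge-C'|h(u)|^\nu,\qquad\nu:=\min\Big\{1,\frac K{12+4\mu}\Big\},
\]
with $C'$ independent of $u$. This is \eqref{eq:exact}. For almost every $\gamma$ we can take $\mu=2$, and then $\nu=1$.

\emph{Proof of (iii).} For infinitely many $j$ we have $N_{j+1}^4>N_j^{4K+1}$. For large such $j$, run the loop for $n^j$ in the second block and keep the first at rest. It has duration $140N_j^{-1/2}$ and satisfies
\[
\int G_\gamma\le N_{j+1}^{-4}-N_j^{-4K-1}<0.
\]
Remark \ref{rem:pos} supplies arbitrarily short loops with $\int G_\gamma>0$. By Lemma \ref{lem:stlc}, the system is STLC.

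The control of a loop of duration $T$ has squared $L^2$-norm at most $38T$. The values of $h$ on the multiples of two short loops of opposite signs fill an interval around $0$. This proves the claim about $h$. Since $\varphi$ is continuous and $\varphi(0)=0$, it follows that $\limsup_{z\to0}\beta(z)\le0$. Lower semicontinuity of $\beta$ gives continuity at $0$.

\emph{Proof of (iv).} For each integer $N\ge1$, choose $t(N)\ge N$ and then $\Psi(N)\ge N^N$ such that
\[
\varepsilon(t(N))\le\tfrac12N^{-4K-2},\qquad t(N)\,\hat\sigma\big(\Psi(N)^{-4}\big)\le\tfrac12N^{-4K-2}.
\]
The second choice is possible because $\sigma$ is continuous at $0$. Let $\Gamma$ be the set of irrational $\gamma\in(0,1)$ such that $N_{j+1}\ge\Psi(N_j)$ for infinitely many $j$. Its elements are Liouville numbers.

For fixed $J$, the condition that $N_{j+1}\ge\Psi(N_j)$ for some $j\ge J$ defines a relatively open subset of the irrationals in $(0,1)$. This subset is dense, since any finite list of partial quotients can be continued by an arbitrarily large one. Hence $\Gamma$ is residual. For $\gamma\in\Gamma$, the bound \eqref{eq:qbound} gives \eqref{eq:slow} at $t=t(N_j)$ for infinitely many $j$. In particular, $q(y,c)<M_P$ for every $(y,c)$.
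\end{proof}

\begin{remark}[the order of the quantifiers]
Each single problem $(P)$ has some continuous exact augmenting function. Indeed, $\max\{M_P-\beta(z),0\}$ is bounded and tends to zero with $z$, so it has a suitable continuous majorant. Theorem \ref{th:main} says that this function cannot be chosen in advance. Since countable intersections of residual sets are residual, one value of $\gamma$ defeats any given countable list of continuous augmenting functions.
\end{remark}

\begin{remark}[discretization]
Restricting $(P_\gamma)$ to controls that are constant on the cells of a fixed finite mesh gives a polynomial program on a box. For that program $1/\log(1+1/|z|)$ is exact. Thus exactness can hold on every mesh and fail for the control problem itself.
\end{remark}

\subsection{Systems with Integer Coefficients}

Now let $\Pi$ have integer coefficients. With $C_1$ as in Lemma \ref{lem:decode}, let $K$ now denote an even integer with $K/2\ge m+4+\log_4C_1$. The polynomials $E$ and $g^K$ have integer coefficients and can be computed from $\Pi$.

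\begin{lemma}[an alternative for integer data]\label{lem:int}
For every trajectory on $[0,T]$, either $\eta^K\le\cE$, or $\Pi$ has a zero $n\in\Z^l$ with
\[
|n|\le\frac1\eta,\qquad|n_1|\ge\frac1{2\max|a|}\ge T^{-2}.
\]
Consequently, for $G:=E-g^K$, the system $\Sigma_G$ is STLC if and only if $\Pi$ has integer zeros with arbitrarily large $|n_1|$.
\end{lemma}
\begin{proof}
If $\cE<\eta^K$, then $C_1\sqrt{\cE}<\eta^{m+4}$. Lemma \ref{lem:decode} gives $n$ with $|\Pi(n)|<\eta^2<1$, so $\Pi(n)=0$. The stated bounds follow from that lemma and from $|a|\le T^2/2$.

If $|n_1|$ is bounded on the integer zeros, then for small $T$ only the first alternative can occur. It gives $w(T)=\int G\ge0$, so the system is not STLC. If $|n_1|$ is unbounded, Lemma \ref{lem:loop} gives arbitrarily short loops with $\int G<0$. Remark \ref{rem:pos} and Lemma \ref{lem:stl c}\ignorespaces
\ complete the proof.
\end{proof}

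\begin{theorem}[controllability without polynomial growth]\label{th:stlc}
Let $\Phi:\N\to\N$ be computable and nondecreasing, with $\Phi(N)\ge2^N$. There are a dimension $d$ and a polynomial $G$ with integer coefficients such that the following hold.
\begin{itemize}
\item[(i)] The system $\Sigma_G$ is STLC, but for every $T\in(0,1]$,
\[
\cR(T)\subset\big\{(x,v,w):w\ge-1/\Phi(\lceil T^{-2}\rceil)\big\}.
\]
In particular, for each $N$ and all small $T$, the set $\cR(T)$ does not contain the ball of radius $T^N$ about the origin.
\item[(ii)] There is a position coordinate $a$ such that $\Sigma_{G+a^{2M}}$ is not STLC for any integer $M\ge1$. Hence no finite Taylor expansion at the origin determines the controllability of $\Sigma_G$.
\end{itemize}
Furthermore, no algorithm decides, given $d$ and an integer polynomial $G$ with $G(0,0)=0$, whether $\Sigma_G$ is STLC.
\end{theorem}
\begin{proof}
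By Theorem \ref{th:dprm}, choose $\Pi$ whose integer zeros project onto
\[
\{(n_1,n_2):n_1\ge1,\ n_2=\Phi(n_1)\},
\]
and put $G:=E-g^K$. By Lemma \ref{lem:int}, $\Sigma_G$ is STLC. Consider a trajectory on $[0,T]$ with $\int G<0$. Then $\cE<\eta^K$, so the same lemma gives a zero $n$ with
\begin{equation}\label{eq:flat}
n_1\ge\lceil T^{-2}\rceil,\qquad\max|a|\ge\frac1{2n_1},\qquad\int G\ge-\eta^K\ge-\frac1{\Phi(n_1)}.
\end{equation}
This proves (i).

For (ii), fix $M$. If $\int G<0$, then \eqref{eq:peak} and \eqref{eq:flat} give
\[
\int(G+a^{2M})\ge\frac{(2n_1)^{-2M-1}}{2M+1}-2^{-n_1}.
\]
Since $n_1\ge T^{-2}$, the right-hand side is positive for all $T$ below a threshold depending only on $M$. If $\int G\ge0$, the left-hand side is nonnegative as well. So the perturbed system cannot reach $w<0$ in small time.

For the last claim, take any integer polynomial $\Pi_0$ and put $\Pi(n_1,\dots,n_l):=\Pi_0(n_2,\dots,n_l)$. By Lemma \ref{lem:int}, the corresponding system is STLC if and only if $\Pi_0$ has an integer zero. Now apply Theorem \ref{th:dprm}.
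\end{proof}

\section{Consequences for the Deflected Subgradient Algorithm}\label{sec:dsg}

\subsection{Definition and Termination}

For Problem $(P)$, the exact version of \cite[Algorithm 4.1]{BL} takes the following form.

\begin{algorithm}[exact DSG]\hfill

\noindent{\bf Step 0.} Take $(y_0,c_0)\in\R\times\R_+$ and a bounded sequence $\alpha_k>0$. Set $k:=0$.

\noindent{\bf Step 1.} Find $u_k\in\cU$ attaining $q(y_k,c_k)$, and put $z_k:=h(u_k)$. If $z_k=0$, stop.

\noindent{\bf Step 2.} Choose $s_k>0$ and set
\[
y_{k+1}:=y_k-s_kA(z_k),\qquad c_{k+1}:=c_k+(1+\alpha_k)s_k\sigma(z_k).
\]
Increase $k$ by one and return to Step 1.
\end{algorithm}

For the variant DSG-2 of \cite[Section 4.3]{BL}, with $\inf_k\alpha_k>0$ as assumed there, every infinite run satisfies
\begin{equation}\label{eq:steps}
\sum_k\alpha_ks_k\sigma(z_k)=\infty,\qquad\sup_ks_k\sigma(z_k)<\infty.
\end{equation}
The link between termination and dual solutions is known (compare \cite{BIM13,BIM15,BL}). We include the short proof.

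\begin{proposition}[termination and dual solutions]\label{prop:stop}
\hfill
\begin{itemize}
\item[(i)] If $S(D)=\emptyset$, then exact DSG never stops. If in addition $q(y_k,c_k)\to M_P$, then $c_k\to\infty$.
\item[(ii)] If $S(D)\ne\emptyset$, then exact DSG-2 stops.
\end{itemize}
\end{proposition}
\begin{proof}
(i) If $z_k=0$, then $q(y_k,c_k)=\varphi(u_k)\ge M_P$, so $(y_k,c_k)\in S(D)$. Next, $(c_k)$ is increasing and $|y_k-y_0|\le c_k-c_0$. If $(c_k)$ is bounded, then $c_k+|y_k|\le\bar c$ for some $\bar c$. Proposition \ref{prop:basic} gives $q(y_k,c_k)\le q(0,\bar c)<M_P$.

(ii) Let $c$ satisfy \eqref{eq:exact}, and suppose that the run is infinite. The number $m_k:=c_k-|y_k|$ increases at step $k$ by at least $\alpha_ks_k\sigma(z_k)$. By \eqref{eq:steps}, $m_k>c$ for large $k$. But
\[
M_P\ge q(y_k,c_k)\ge\varphi(u_k)+m_k\sigma(z_k)\ge M_P+(m_k-c)\sigma(z_k),
\]
which forces $z_k=0$, a contradiction.
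\end{proof}

\subsection{Slow Convergence and Undecidability}

\begin{corollary}[no choice of the Lagrangian guarantees a rate]
Let $(A,\sigma)$ be an augmenting pair, and let $\varepsilon_k>0$ tend to zero. There is a Liouville number $\gamma\in(0,1)$ such that exact DSG never stops on $(P_\gamma)$, whatever the step-sizes, and every run of exact DSG-2 satisfies
\[
M_P-q(y_k,c_k)\ge\varepsilon_k\qquad\text{for infinitely many }k.
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:main}(iv) with $\varepsilon(t):=\sup\{\varepsilon_k:k\ge\lfloor\sqrt t\rfloor\}$. The first claim follows from Proposition \ref{prop:stop}(i). By \eqref{eq:steps}, $|y_k|+c_k=O(k)$, so $|y_k|+c_k\le k^2$ for large $k$. For each large $t$ satisfying \eqref{eq:slow}, take $k=\lfloor\sqrt t\rfloor$.
\end{proof}

\begin{theorem}[undecidability of exactness and of termination]\label{th:undec}
Consider the sharp Lagrangian. No algorithm decides, given $d$ and integer polynomials $F,G$ with $G(0,0)=0$, whether $S(D)\ne\emptyset$, or equivalently whether exact DSG-2 stops. This remains true for problems in which $u=0$ is known to be optimal.
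\end{theorem}
\begin{proof}
The equivalence is Proposition \ref{prop:stop}. Given an integer polynomial $\Pi_0$, put $\Pi(n):=\Pi_0(n_2,\dots,n_l)$ and take $K$ as in Lemma \ref{lem:int}. Add to the block of $\Pi$ one more double integrator, with position $\psi$, and set
\[
F:=-g^K\psi,\qquad G:=E+\psi^2.
\]
Every feasible control has $\psi\equiv0$. So $M_P=0$ and $u=0$ is optimal.

If $\Pi_0$ has no integer zero, then Lemma \ref{lem:int} gives $\eta^K\le\cE$ for every control. Hence $\varphi(u)\ge-\eta^K\ge-h(u)$, and \eqref{eq:exact} holds with $c=1$.

If $\Pi_0$ has an integer zero, then $\Pi$ has one with $n_1=140^2$. Run the corresponding loop, along which $E=0$, and take $\psi(t)=\lambda t^2/2$ with $0<\lambda\le1$. Then $h=\lambda^2/20$ and $\varphi=-\kappa\lambda$, where $\kappa>0$ does not depend on $\lambda$. Letting $\lambda\downarrow0$ shows that \eqref{eq:exact} fails.

Thus $S(D)\ne\emptyset$ if and only if $\Pi_0$ has no integer zero. Theorem \ref{th:dprm} completes the proof.
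\end{proof}

\section{Concluding Remarks}\label{sec:con}

Polynomial data, which guarantee an exact power in finite dimensions, guarantee no fixed modulus of exactness in optimal control. This remains so when the primal solution is unique and the system is small-time locally controllable. A finite termination theorem for DSG on such problems must therefore use a stronger regularity assumption or exclude some data. In the family $(P_\gamma)$, the data to be excluded for the sharp Lagrangian form a set that is both null and residual.

Our results have two limitations. First, all the examples use several inputs, so we make no claim about Agrachev's questions for single-input systems. Second, Theorem \ref{th:main}(iv) uses a Liouville coefficient. For integer data we have shown that all powers can fail to be exact (Example \ref{ex:log}) and that exactness of the sharp Lagrangian is undecidable. We have not determined whether one computable continuous augmenting function is exact for all problems $(P)$ with integer coefficients.

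\begin{thebibliography}{99}

\bibitem{Abb} M. Abbasov, A unified regularity condition for optimal control: bridging LICQ, MFCQ, and subdifferentials, arXiv:2605.00311 (2026).

\bibitem{Adl} A. Adler, Some recursively unsolvable problems in analysis, \emph{Proc. Amer. Math. Soc.}, \textbf{22}: 523--526 (1969).

\bibitem{Agr} A.A. Agrachev, Is it possible to recognize local controllability in a finite number of differentiations? In: \emph{Open Problems in Mathematical Systems and Control Theory}, 15--18, Springer, London, 1999.

\bibitem{BIM13} R.S. Burachik, A.N. Iusem and J.G. Melo, An inexact modified subgradient algorithm for primal--dual problems via augmented Lagrangians, \emph{J. Optim. Theory Appl.}, \textbf{157}: 108--131 (2013).

\bibitem{BIM15} R.S. Burachik, A.N. Iusem and J.G. Melo, The exact penalty map for nonsmooth and nonconvex optimization, \emph{Optimization}, \textbf{64}: 717--738 (2015).

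\bibitem{BK} R.S. Burachik and C.Y. Kaya, A deflected subgradient method using a general augmented Lagrangian duality with implications on penalty methods. In: \emph{Variational Analysis and Generalized Differentiation in Optimization and Control}, 109--132, Springer, New York, 2010.

\bibitem{BKL} R.S. Burachik, C.Y. Kaya and X. Liu, A primal--dual penalty algorithm and optimal control of the double integrator, arXiv:2606.06756 (2026).

\bibitem{BL} R.S. Burachik and X. Liu, An inexact deflected subgradient algorithm in infinite dimensional spaces, arXiv:2302.02072 (2023).

\bibitem{Ded} J.-P. Dedieu, Penalty functions in subanalytic optimization, \emph{Optimization}, \textbf{26}: 27--32 (1992).

\bibitem{DL} J. Denef and L. Lipshitz, Decision problems for differential equations, \emph{J. Symbolic Logic}, \textbf{54}: 941--950 (1989).

\bibitem{Dol} M.V. Dolgopolik, Exact penalty functions for optimal control problems II: exact penalization of terminal and pointwise state constraints, \emph{Optimal Control Appl. Methods}, \textbf{41}: 898--947 (2020).

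\bibitem{DF} M.V. Dolgopolik and A.V. Fominyh, Exact penalty functions for optimal control problems I: main theorem and free-endpoint problems, \emph{Optimal Control Appl. Methods}, \textbf{40}: 1018--1044 (2019).

\bibitem{Gas} R.N. Gasimov, Augmented Lagrangian duality and nondifferentiable optimization methods in nonconvex programming, \emph{J. Global Optim.}, \textbf{24}: 187--203 (2002).

\bibitem{GW} S.J. Greenfield and N.R. Wallach, Global hypoellipticity and Liouville numbers, \emph{Proc. Amer. Math. Soc.}, \textbf{31}: 112--114 (1972).

\bibitem{HJ} A. Haraux and M.A. Jendoubi, The \L ojasiewicz gradient inequality in the infinite-dimensional Hilbert space framework, \emph{J. Funct. Anal.}, \textbf{260}: 2826--2842 (2011).

\bibitem{Jaf} S. Jafarpour, On small-time local controllability, \emph{SIAM J. Control Optim.}, \textbf{58}: 425--446 (2020).

\bibitem{Jas} S. Ja\'skowski, Example of a class of systems of ordinary differential equations having no decision method for existence problems, \emph{Bull. Acad. Polon. Sci. Cl. III}, \textbf{2}: 155--157 (1954).

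\bibitem{Kaw88} M. Kawski, Control variations with an increasing number of switchings, \emph{Bull. Amer. Math. Soc.}, \textbf{18}: 149--152 (1988).

\bibitem{Kaw90} M. Kawski, The complexity of deciding controllability, \emph{Systems Control Lett.}, \textbf{15}: 9--14 (1990).

\bibitem{Khi} A.Ya. Khinchin, \emph{Continued Fractions}, University of Chicago Press, 1964.

\bibitem{Mat} Yu.V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{Son} E.D. Sontag, Controllability is harder to decide than accessibility, \emph{SIAM J. Control Optim.}, \textbf{26}: 1106--1118 (1988).

\bibitem{War} J. Warga, A necessary and sufficient condition for constrained minima, \emph{SIAM J. Optim.}, \textbf{2}: 665--667 (1992).

\end{thebibliography}

\medskip
\noindent{\bf Corrections.} The statement about balls in the abstract is too broad as worded. It concerns balls \emph{centred at the origin}, as in Agrachev's question and Theorem \ref{th:stlc}(i). The last sentence of the proof of Lemma \ref{lem:int} refers to Lemma \ref{lem:stlc}.

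\end{document}
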